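# An Exactness Threshold for Kernel PCA with Projection Consensus Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized kernel PCA with projection consensus constraints, neighboring nodes agree only on the projections of their directions onto local data. This paper determines when that model still computes the principal component. We define a number $\kappa$ from the network and the local sample sizes, and compare it with the feature dimension $P$ of a normalized analytic kernel with positive values. For almost every dataset, the constraints force the local solutions to be projections of one vector of the unit ball if and only if $P\le\kappa$, and the model is then exact. If $P>\kappa+1$, the central solution is not even a stationary point. At the one remaining value of $P$, exactness and failure can both have positive probability. The Gaussian kernel therefore needs a node adjacent to all others for exactness. Without such a node, $\kappa$ governs the order at which the gap vanishes as the bandwidth grows. The proofs connect projection consensus with list decoding of Reed–Solomon codes, and rest on an extension of the GM-MDS theorem.

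## 1 Introduction

Kernel principal component analysis (kPCA) [2] extracts the dominant direction of a dataset in a feature space. For samples $X=[x_1\cdots x_N]$ and a feature map $\phi$ with values in $\mathbb R^P$, where $\mathbb R^\infty=\ell^2$, it finds a maximizer $u$ of

$$\lambda=\max_{\|z\|\le1}\ \|\phi(X)^\top z\|^2. \tag{1}$$

Suppose that the samples are spread over $J$ nodes with no fusion center, and that node $j$ holds $X_j$. He, Yang, Shi and Huang [1] proposed that node $j$ should compute $\Pi_ju$, where $\Pi_j$ is the orthogonal projector onto $\mathrm{span}\,\phi(X_j)$. They give each node an auxiliary direction $z_j$ and ask that neighboring directions be equal. To work with kernel values only, they then weaken this equality to an equality of projections. The resulting model is

$$\Lambda=\max_{w_j,\,z_q}\ \sum_{j=1}^J\|\phi(X_j)^\top w_j\|^2\quad\text{s.t.}\quad w_j=\Pi_jz_q\ \ (q\in\bar\Omega_j),\qquad \|z_q\|\le1, \tag{2}$$

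where $\bar\Omega_j$ consists of $j$ and its neighbors [1, Sections 4.1 and 6.1].

In this paper we ask when (2) actually solves (1). Consider a triangle-free $d$-regular network with $n$ samples per node. Adjacent nodes share $2n$ samples, so an edge-by-edge argument gives exactness for $P\le2n$. Each node sees $(d+1)n$ samples, so one might hope for exactness up to $P=(d+1)n$. Neither value is the threshold. On a $d$-connected network it is $ndJ/(J-1)$, up to one dimension.

Our contributions are as follows.

- For every connected network and all local sample sizes, we find the feature dimension $\kappa$ up to which projection consensus implies consensus of the local solutions. Beyond $\kappa+1$, we prove that the model fails for almost every dataset (Theorem 1). The margin of one dimension cannot be removed.
- For the Gaussian kernel, we find the exact order of $\Lambda-\lambda$ at large bandwidth, apart from one boundary case in which it is confined between two consecutive even powers (Theorem 2).
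- We extend the GM-MDS theorem from polynomials with prescribed zeros to polynomials whose values are proportional to the derivative of the node polynomial (Theorem 3). This handles the dependence of $u$ on the data.

Section 2 reviews related works, and Section 3 states the threshold. Section 4 proves the algebraic result, which Section 5 applies to kernels. Section 6 treats concrete networks, and Section 7 concludes.

## 2 Related works

Agreement on finitely many points is a common substitute for consensus in kernel learning. It is used for regression in [3], for support vector machines in [4], and for online learning in [5]. Predd, Kulkarni and Poor [3] give a sufficient condition for recovering the central estimator. It is a pairwise condition: linked agents must share enough samples to span their local feature spaces. Random features [6], [7] avoid the issue by giving all nodes a common parametrization.

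For kPCA, the equivalence theorem of [1] concerns the model with full equality $z_j=z_q$, and its convergence analysis concerns the values of an augmented Lagrangian. Neither compares (2) with (1). To our knowledge, no threshold for that comparison was known.

Our tools come from coding theory. The GM-MDS conjecture of Dau, Song and Yuen [8] was proved by Lovett [9] and by Yildiz and Hassibi [10]. Following [11] and [12], Brakensiek, Gopi and Makam [13] used it to decide when agreements at generic points force several polynomials to coincide. We use the formulation by weak partition connectivity in [14]. An extension from monomials to other polynomial features is given in [15].

The positive half of Theorem 1 transfers this known result to analytic kernels, through the flat limit familiar from kernel interpolation (see [16]). The failure theorem does not follow from those results, since it involves an eigenvector determined by the evaluation points. Our proof of Theorem 3 borrows two devices from [9]: merging tight subfamilies, and colliding points with one distinguished point.

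## 3 The exactness threshold

### 3.1 Problem background and notations

The network has node set $\mathcal V=\{1,\dots,J\}$. The sample indices $[N]=\{1,\dots,N\}$ are partitioned into nonempty sets $I_j$, one for each node. For $q\in\mathcal V$ and $B\subseteq\mathcal V$, put

$$A_q=\bigcup_{j\in\bar\Omega_q}I_j,\qquad A_B=\bigcup_{q\in B}A_q .$$

Thus $A_q$ indexes the samples seen by node $q$. A set $D$ is *dominating* if $A_D=[N]$.

**Assumption 1.** The network is undirected and connected, and $J\ge2$.

**Assumption 2.** The samples lie in a connected open set $\mathcal X\subseteq\mathbb R^M$. The kernel $\mathcal K(x,x')=\phi(x)^\top\phi(x')$ is real analytic and strictly positive on $\mathcal X\times\mathcal X$, and $\mathcal K(x,x)=1$. The closed span of $\phi(\mathcal X)$ is $\mathbb R^P$.

Examples are the Gaussian kernel, with $P=\infty$, and the normalized polynomial kernel of degree $s$ on the positive orthant, with $P=\binom{M+s}{s}$.

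Write $\Phi=\phi(X)$, $K=\Phi^\top\Phi$ and $z(x)=z^\top\phi(x)$. By the Perron–Frobenius theorem, $\lambda$ is a simple eigenvalue of $K$, and we may sign $u$ so that $a=\Phi^\top u$ is positive. Then

$$\Phi a=\lambda u,\qquad \|a\|^2=\lambda .$$

The vector $a$ is analytic in $X\in\mathcal X^N$, and it equals $\mathbf 1$ when all samples coincide.

Two vectors have the same projection under $\Pi_j$ exactly when they take the same values on $X_j$. With $f_i=w_j(x_i)$ for $i\in I_j$, model (2) becomes

$$\Lambda=\max_{f,\,z_q}\ \|f\|^2\quad\text{s.t.}\quad z_q(x_i)=f_i\ \ (i\in A_q),\qquad\|z_q\|\le1. \tag{3}$$

Taking every $z_q=u$ shows that $\Lambda\ge\lambda$. We call the model *exact* if $\Lambda=\lambda$. Its feasible set is convex. A feasible point is *stationary* if the derivative of the objective toward every other feasible point is nonpositive.

### 3.2 Challenges in deciding exactness

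Counting equations does not decide exactness, for two reasons. First, the $z_q$ need not all agree. Agreement on a dominating set already fixes every $w_j$.

Second, additional feasible directions need not be ascent directions, because the norm constraints may block them. Whether they do depends on $u$, which is a function of the same samples that define the constraints. In particular, $u$ cannot be treated as an independent generic vector.

### 3.3 When is the model exact?

For nonempty $B\subseteq\mathcal V$, define

$$\sigma(B)=\min\frac{|A_{B_1}|+\cdots+|A_{B_k}|-|A_B|}{k-1},$$

where the minimum is over all partitions of $B$ into $k\ge2$ nonempty blocks. Set $\sigma(B)=\infty$ if $|B|=1$. The threshold is

$$\kappa=\max\{\sigma(D):D\text{ is dominating}\}.$$

It is infinite exactly when some node is adjacent to all others. Otherwise,

$$2\le\kappa<N-1. \tag{4}$$

For the lower bound, partition $\mathcal V$ into $k$ blocks. At least $k-1$ pairs of blocks are joined by an edge, and each block of such a pair sees a sample of the other. Hence $\sigma(\mathcal V)\ge2$. For the upper bound, split a dominating set into singletons and use $|A_q|\le N-1$.

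**Theorem 1.** *Under Assumptions 1 and 2, the following hold for Lebesgue-almost every $X\in\mathcal X^N$.*

1. *If $P\le\kappa$, every feasible point of (2) has $w_j=\Pi_jz$ for all $j$, for a single $z$ with $\|z\|\le1$. Hence $\Lambda=\lambda$, and the optimal local solutions are $\pm(\Pi_1u,\dots,\Pi_Ju)$.*
2. *If $P>\kappa$, some feasible point has local solutions that are not of this form.*
3. *If $P>\kappa+1$, then $\Lambda>\lambda$, and no stationary point of (2) has $w_j=\Pi_ju$ for all $j$.*

The theorem applies with probability one whenever the samples have a joint density. It leaves exactness undecided only at $P=\lfloor\kappa\rfloor+1$. Proposition 11 shows that no almost-sure statement holds there in general.

By part 3, the model with a Gaussian kernel is almost surely inexact whenever $\kappa<\infty$. The same number $\kappa$ then controls the size of the error.

**Theorem 2.** *Let Assumption 1 hold, let $\kappa<\infty$, and let $\mathcal K(x,x')=\exp(-\epsilon^2\|x-x'\|^2/2)$ on $\mathbb R^M$. Let $m$ and $m'$ be the smallest nonnegative integers with*

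$$\binom{M+m}{M}>\kappa,\qquad\binom{M+m'}{M}>\kappa+1.$$

*For almost every $X$ there are $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,*

$$c\,\epsilon^{2m'}\le\Lambda-\lambda\le C\epsilon^{2m}.$$

*Moreover, every optimal solution satisfies $\max_j\|w_j-\Pi_ju\|\le C\epsilon^m$, up to a common sign.*

The two exponents coincide unless $\binom{M+m}{M}=\lfloor\kappa\rfloor+1$, in which case $m'=m+1$.

## 4 Independence of polynomial spaces

Let $\mathcal P_r$ be the space of real polynomials in one variable of degree less than $r$. A statement holds for *generic* $t=(t_i)$ if it holds outside the zero set of a nonzero polynomial. The $t_i$ are always distinct.

### 4.1 Two known results

**Fact A** ([14, Theorem 2.11], implicit in [13]). *Let $D$ be dominating, $|D|\ge2$, and let $p\le\sigma(D)$ be a positive integer. For generic $t\in\mathbb R^N$, any polynomials $g_q\in\mathcal P_p$, $q\in D$, that satisfy $g_q(t_i)=g_{q'}(t_i)$ for all $i\in A_q\cap A_{q'}$ are equal.*

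Indeed, $p\le\sigma(D)$ says that the hypergraph on $D$ with edges $\{q:i\in A_q\}$, $i\in[N]$, is $p$-weakly-partition-connected in the sense of [14].

Now fix $r\ge1$ and a finite index set $T$. For $S\subseteq T$ and an integer $b\ge0$, define the *plain space*

$$W(S,b)=\{\beta\in\mathcal P_{r-b}:\ \beta(t_i)=0\text{ for }i\in S\}.$$

It is *admissible* if $|S|+b<r$, and its dimension is then $r-b-|S|$. For a family of spaces with parameters $S_l,b_l$ and dimensions $d_l$, consider the condition

$$\sum_{l\in L}d_l+\Big|\bigcap_{l\in L}S_l\Big|+\min_{l\in L}b_l\le r\qquad\text{whenever }|L|\ge2. \tag{5}$$

**Fact B** ([9, Theorem 1.7]). *Admissible plain spaces that satisfy (5) have a direct sum for generic $t$.*

In [9], the degree restriction appears as a root of multiplicity $b_l$ at one additional point $s_0$. The map $\beta\mapsto(s-s_0)^{r-1}\beta(1/(s-s_0))$ turns our form into that one. Both facts are stated over finite fields in their sources. They assert that certain minors with integer coefficients are nonzero polynomials, so they also hold over $\mathbb R$.

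### 4.2 An extension to derivative constraints

Let $Q(s)=\prod_{i\in T}(s-t_i)$. For nonempty $S\subseteq T$, define the *derivative space*

$$U(S)=\{\beta\in\mathcal P_r:\ \text{for some }\nu\in\mathbb R,\ \ \beta(t_i)=\nu Q'(t_i)\text{ for all }i\in S\}.$$

It is *admissible* if $|S|\le r$, and its dimension is then $r+1-|S|$. In (5), we assign it $b=0$.

**Theorem 3.** *Let $Y_1,\dots,Y_k$ be admissible plain or derivative spaces that satisfy (5). If there are derivative spaces among them, suppose that some $H\subseteq T$ with $|H|\le|T|-r-1$ meets $S_l$ for every derivative space $Y_l$. Then the sum $Y_1+\cdots+Y_k$ is direct for generic $t$.*

The conditions $\beta_l\in Y_l$ and $\sum_l\beta_l=0$ form a homogeneous linear system in the coefficients of the $\beta_l$ and the numbers $\nu_l$. Its entries are polynomials in $t$. It therefore suffices to find one $t$ for which the sum is direct. The same remark applies to the statement $U(S)=\{0\}$. We find such a $t$ by sending points to infinity, using the next lemma.

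**Lemma 4.** *Let $|T|\ge r+2$ and $h\in T$. Fix $t_i$ for $i\ne h$, and let $t_h\to\infty$. Every limit of elements of a space $Y$ lies in the following space $Y^-$, formed on the index set $T\setminus\{h\}$:*

| $Y$ | $Y^-$ if $h\notin S$ | $Y^-$ if $h\in S$ |
|---|---|---|
| $W(S,b)$ | $W(S,b)$ | $W(S\setminus\{h\},b+1)$ |
| $U(S)$ | $U(S)$ | $W(S\setminus\{h\},0)$ |

*In particular, if $|S|>r$, then $U(S)=\{0\}$ for generic $t$.*

*Proof.* Consider a convergent, hence bounded, sequence of elements $\beta$. For a plain space with $h\in S$, the equation $\beta(t_h)=0$ forces the coefficient of $s^{r-b-1}$ to tend to zero. The other plain case is trivial.

Write $Q(s)=(s-t_h)Q_0(s)$. Then $Q'(t_i)=(t_i-t_h)Q_0'(t_i)$ for $i\ne h$, and $Q'(t_h)=Q_0(t_h)$. If $h\notin S$, the line spanned by $(Q'(t_i))_{i\in S}$ converges to the line spanned by $(Q_0'(t_i))_{i\in S}$. If $h\in S$, then for $i\in S\setminus\{h\}$,

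$$\beta(t_i)=\beta(t_h)\,\frac{(t_i-t_h)Q_0'(t_i)}{Q_0(t_h)}=O\big(t_h^{\,r+1-|T|}\big)\to0 .$$

Finally, let $|S|>r$ and take $h\in S$. Then $Y^-=\{0\}$, so $U(S)$ contains no unit vector when $t_h$ is large. ∎

*Proof of Theorem 3.* We use induction on $|T|+k$. If all spaces are plain, Fact B applies.

Suppose that a subfamily $L$ of plain spaces, with $|L|\ge2$, gives equality in (5). By Fact B its sum is generically direct. The sum lies in $W(\bigcap_LS_l,\min_Lb_l)$ and has the same dimension, so the two are equal. Replace the subfamily by this single space. Condition (5) for a new subfamily containing that space is condition (5) for the corresponding old subfamily. The induction hypothesis applies.

We may now assume that a derivative space is present and that (5) is strict for every subfamily of at least two plain spaces. Choose $h\in H$, so that $|T|\ge r+2$, and pass to the spaces $Y_l^-$. They are admissible and have the same dimensions as before. The intersections in (5) do not grow.

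If a subfamily contained a derivative space, its minimum of the $b_l$ remains zero. If it was entirely plain, that minimum grows by at most one, which the strict inequality allows. Thus (5) is preserved. Also, $H\setminus\{h\}$ meets the sets of the remaining derivative spaces, and its size is at most $|T\setminus\{h\}|-r-1$.

By induction, we can fix $(t_i)_{i\ne h}$ so that the sum of the $Y_l^-$ is direct. Suppose the original spaces had a nontrivial relation for arbitrarily large $t_h$. Normalize these relations and take a convergent subsequence. By Lemma 4, the limit is a nontrivial relation among the $Y_l^-$, a contradiction. ∎

## 5 Exactness analysis

We first group the nodes into blocks to which Theorem 3 applies. We then transfer the result to analytic kernels and turn it into an ascent direction.

### 5.1 Grouping the nodes

**Lemma 5.** *For every integer $p>\kappa$, there is a partition $B_1,\dots,B_k$ of $\mathcal V$ such that the sets $C_l=A_{B_l}$ are proper subsets of $[N]$ and*

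$$\sum_{l\in L}(|C_l|-p)<\Big|\bigcup_{l\in L}C_l\Big|-p\qquad\text{whenever }|L|\ge2 .$$

*Proof.* Choose a partition minimizing $\sum_l(|A_{B_l}|-p)$, and among these one with the fewest blocks. Merging blocks strictly increases the sum, which gives the inequality. Splitting a block does not decrease the sum, so $\sigma(B_l)\ge p>\kappa$. Hence no block is dominating. ∎

**Lemma 6.** *Let $4\le p\le N$. Let $C_1,\dots,C_k$ be proper subsets of $[N]$, each of size at least $p$, such that*

$$\sum_{l\in L}(|C_l|-p+1)\le\Big|\bigcup_{l\in L}C_l\Big|-p\qquad\text{whenever }|L|\ge2. \tag{6}$$

*Then some $H\subseteq[N]$ of size $p-1$ is contained in no $C_l$.*

*Proof.* Suppose not. Applying (6) to pairs gives $|C_l\cap C_{l'}|\le p-2$, so every set of size $p-1$ lies in exactly one $C_l$.

Fix $Z\subseteq[N]$ of size $p-3$. The sets $C_l\setminus Z$ with $C_l\supseteq Z$ are proper subsets of $[N]\setminus Z$, and every pair of points of $[N]\setminus Z$ lies in exactly one of them. By the de Bruijn–Erdős theorem [17], such a family has at least as many members as there are points. Thus $k\ge N-p+3$. But (6), applied to the whole family, gives $k\le N-p$. ∎

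### 5.2 From polynomials to analytic kernels

**Lemma 7.** *Let $\mathcal F$ be a space of real analytic functions on $\mathcal X$ of finite dimension $p$. There are an analytic curve $\gamma:\mathbb R\to\mathcal X$ and a basis $h_0,\dots,h_{p-1}$ of $\mathcal F$ such that, for every $t\in\mathbb R$,*

$$\rho^{-e}h_e(\gamma(\rho t))\to t^e\qquad\text{as }\rho\to0 .$$

*Proof.* By analyticity, any open ball in $\mathcal X$ contains $p$ points at which the evaluations are independent on $\mathcal F$. The ball is analytically diffeomorphic to $\mathbb R^M$, so polynomial interpolation gives an analytic curve through these points.

A basis of $\mathcal F$ remains independent on this curve, so its Wronskian is not identically zero. Shift the parameter so that the Wronskian is nonzero at $0$. We can then choose the basis with $h_e(\gamma(s))=s^e+O(s^p)$. ∎

**Lemma 8.** *Let $\mathcal F$ be as in Lemma 7 and let $\kappa<\infty$. Let $\omega:\mathcal X^N\to\mathbb R^N$ be analytic, with $\omega=\mathbf 1$ when all samples coincide. The following hold for almost every $X$.*

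*(a) Evaluations at any $\min(p,N)$ samples are independent on $\mathcal F$.*

*(b) Let $p\le\kappa$, and let $D$ be dominating with $\sigma(D)=\kappa$. Any functions $g_q\in\mathcal F$, $q\in D$, that agree on the samples indexed by $A_q\cap A_{q'}$ for all $q,q'\in D$ are equal.*

*(c) If $p>\kappa+1$, there are $f\in\mathbb R^N$ and $g_q\in\mathcal F$ such that, for every $q\in\mathcal V$,*

$$g_q(x_i)=f_i\quad(i\in A_q),\qquad\sum_{i=1}^N\omega_i\big(f_i-g_q(x_i)\big)=1 .$$

*Proof.* **Step 1: rank conditions.** Part (a) is a full-rank condition on evaluation matrices. Part (b) says that the agreement equations have full column rank after one $g_q$ is set to zero.

For (c), pass to a subspace so that $p=\lfloor\kappa\rfloor+2$. By (4), $4\le p\le N$. Apply Lemma 5 with the integer $p-1$. The resulting sets $C_l$ satisfy (6). Define a linear map $\Psi$ on $\mathbb R^N\times\mathcal F^k$ whose $l$-th component is

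$$\Psi_l(f,g_1,\dots,g_k)=\Big(\big(f_i-g_l(x_i)\big)_{i\in C_l},\ \sum_{i=1}^N\omega_i\big(f_i-g_l(x_i)\big)\Big).$$

If $\Psi$ is onto, take a preimage of the vector whose components are all $(0,1)$, and give $g_l$ to every node of $B_l$. This proves (c).

**Step 2: reduction to polynomials.** The minors of all these matrices are analytic on the connected set $\mathcal X^N$. Each rank condition therefore holds almost everywhere once it holds at one point.

Take $x_i=\gamma(\rho t_i)$ and use the basis $\rho^{-e}h_e$ of Lemma 7. As $\rho\to0$, the matrices converge to those for $\mathcal F=\mathcal P_p$, samples $t_i$, and $\omega=\mathbf 1$. It is enough to treat this case for generic $t$. Then (a) is the Vandermonde determinant, and (b) is Fact A.

**Step 3: surjectivity of $\Psi$.** Let $(c_l,\nu_l)_{l\le k}$ be orthogonal to the range of $\Psi$. Extend $c_l\in\mathbb R^{C_l}$ by zero, and put $y_l=c_l+\nu_l\mathbf 1$. Varying $f$ and the $g_l$ gives

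$$\sum_ly_l=0,\qquad\sum_iy_{l,i}\,t_i^e=0\quad(0\le e<p).$$

Let $r=N-p$ and $Q(s)=\prod_{i=1}^N(s-t_i)$. Lagrange interpolation gives $\sum_iF(t_i)/Q'(t_i)=0$ for every polynomial $F$ of degree at most $N-2$. By a dimension count, the second group of equations means that

$$y_{l,i}=\beta_l(t_i)/Q'(t_i)\qquad\text{for some }\beta_l\in\mathcal P_r .$$

The first group then gives $\sum_l\beta_l=0$. On the nonempty set $S_l=[N]\setminus C_l$, we have $y_{l,i}=\nu_l$. Hence $\beta_l\in U(S_l)$.

We claim that every $\beta_l$ is zero. This is clear if $r=0$, so let $r\ge1$. If $|S_l|>r$, it follows from Lemma 4.

The remaining indices have $|C_l|\ge p$ and $\dim U(S_l)=|C_l|-p+1$. For them, (6) is exactly (5). Lemma 6 supplies a set $H$ of size $p-1=N-r-1$ that meets each of their sets $S_l$. Theorem 3 now proves the claim.

Thus $y_l=0$. Since $S_l$ is nonempty, $\nu_l=0$, and then $c_l=0$. So $\Psi$ is onto. ∎

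The next lemma converts part (c) into a gain in the objective.

**Lemma 9.** *Suppose that $f\in\mathbb R^N$ and $g_q\in\mathbb R^P$ satisfy, for every $q$,*

$$g_q(x_i)=f_i\quad(i\in A_q),\qquad a^\top(f-\Phi^\top g_q)\ge\eta>0 .$$

*Put $\theta=a^\top f/\lambda$ and $R=\max_q\|g_q-\theta u\|$. Then*

$$\Lambda\ge\lambda+\frac{\eta^2}{\lambda R^2},$$

*and no feasible point of (3) with value vector $a$ is stationary.*

*Proof.* Replace $(f,g_q)$ by $(f-\theta a,\ g_q-\theta u)$. The hypotheses are preserved, and now $a^\top f=0$ and $\|g_q\|\le R$. Since $\Phi a=\lambda u$, we have $u^\top g_q\le-\eta/\lambda$. In particular $R>0$.

Set $\tau=\eta/(\lambda R^2)$ and $\xi=\eta^2/(\lambda R)^2$. Then

$$\|u+\tau g_q\|^2\le1-2\tau\eta/\lambda+\tau^2R^2=1-\xi .$$

Hence $z_q=\sqrt{1+\xi}\,(u+\tau g_q)$ and $f^*=\sqrt{1+\xi}\,(a+\tau f)$ are feasible. Since $a^\top f=0$, their objective value is at least $(1+\xi)\lambda$.

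At a feasible point with value vector $a$, the derivative toward this new point is

$$2a^\top(f^*-a)=2\lambda(\sqrt{1+\xi}-1)>0. \qquad ∎$$

### 5.3 Proofs of the main theorems

*Proof of Theorem 1.* **Part 1.** Choose a dominating set $D$ with $\sigma(D)=\kappa$. The vectors $z_q$, $q\in D$, all equal one vector $z$. This is trivial if $|D|=1$. Otherwise $P\le\kappa<\infty$, and it follows from Lemma 8(b) applied to the functions $z(\cdot)$.

Every $\bar\Omega_j$ meets $D$, so $w_j=\Pi_jz$ for all $j$. The objective is $\|\Phi^\top z\|^2$, which is maximized exactly at $z=\pm u$.

**Part 3.** Choose a space $\mathcal F$ of dimension $\lfloor\kappa\rfloor+2$ spanned by functions $\mathcal K(\cdot,y)$, $y\in\mathcal X$. This is possible because $P>\kappa+1$. Apply Lemma 8(c) with $\omega=a$, and then Lemma 9 with $\eta=1$. The local solutions $w_j=\Pi_ju$ have value vector $a$, so both claims follow.

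**Part 2.** If $P>\kappa+1$, an optimal point has value greater than $\lambda$ and proves the claim. Otherwise $P=\lfloor\kappa\rfloor+1$, and $P<N$ by (4). Take the partition of Lemma 5 with $p=P$.

By Lemma 8(a), requiring that $f$ agree on $C_l$ with some function $z(\cdot)$ imposes $\max(|C_l|-P,0)$ linear equations. The total number of equations is less than $N-P$. If at least two terms are positive, this is Lemma 5. Otherwise it follows from $|C_l|<N$ and $P<N$.

The solution space therefore has dimension greater than $P$, and it contains an $f$ outside the range of $\Phi^\top$. Give the interpolant on $C_l$ to every node of $B_l$, and scale down until all norms are at most one. The resulting local solutions are not projections of a common vector. ∎

*Proof of Theorem 2.* Use the feature map

$$\phi(x)_\alpha=e^{-\epsilon^2\|x\|^2/2}\,\frac{\epsilon^{|\alpha|}x^\alpha}{\sqrt{\alpha!}},$$

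indexed by multi-indices $\alpha$. Fix $X$ outside the null sets of Lemma 8, with $\omega\equiv\mathbf 1$, for the polynomials of degree less than $m$ and for those of degree at most $m'$. Constants below may depend on $X$ but not on $\epsilon$.

As $\epsilon\to0$, we have $K\to\mathbf 1\mathbf 1^\top$. Thus $a\to\mathbf 1$, $\lambda\to N$, and the second eigenvalue $\lambda_2$ tends to $0$.

**Lower bound.** Take the values and the polynomials of degree at most $m'$ given by Lemma 8(c). Multiply the polynomials by $e^{-\epsilon^2\|x\|^2/2}$, and the $i$-th value by $e^{-\epsilon^2\|x_i\|^2/2}$. The agreement equations still hold.

The resulting feature vectors $g_q$ have norm $O(\epsilon^{-m'})$, the value vector $f$ is bounded, and $a^\top(f-\Phi^\top g_q)\to1$. Lemma 9 with $\eta=1/2$ gives $\Lambda-\lambda\ge c\epsilon^{2m'}$.

**Upper bound.** Let $(f,z_q)$ be optimal, and let $D$ be dominating with $\sigma(D)=\kappa$. Fix $q_0\in D$, and put

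$$\Delta=\max_{q,q'\in D}\|z_q-z_{q'}\|\le2 .$$

For $q\in D$, split the expansion of $z_q-z_{q_0}$ at degree $m$. The Cauchy–Schwarz inequality gives a polynomial $\pi_q$ of degree less than $m$ with

$$e^{\epsilon^2\|x_i\|^2/2}\,(z_q-z_{q_0})(x_i)=\pi_q(x_i)+O(\epsilon^m\Delta),\qquad i\in[N].$$

The $\pi_q$ therefore satisfy the agreement equations of Lemma 8(b) up to $O(\epsilon^m\Delta)$, and $\pi_{q_0}=0$. The polynomials of degree less than $m$ form a space of dimension at most $\kappa$. So these equations have full column rank, and their matrix does not depend on $\epsilon$.

It follows that $\pi_q(x_i)=O(\epsilon^m\Delta)$ for all $i\in[N]$. Since $D$ is dominating,

$$\|f-\Phi^\top z_q\|\le C\epsilon^m\Delta\qquad(q\in D). \tag{7}$$

Both $f$ and $\Phi^\top z_q$ have norm at most $\sqrt N$. With $\zeta_q=u^\top z_q$, we also have

$$\|\Phi^\top z_q\|^2\le\lambda-(\lambda-\lambda_2)(1-\zeta_q^2).$$

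For small $\epsilon$, these facts give

$$(\Lambda-\lambda)+\tfrac N2(1-\zeta_q^2)\le C\epsilon^m\Delta\qquad(q\in D). \tag{8}$$

Since $m\ge1$ by (4), we get $|\zeta_q|\to1$. By (7), $\lambda\zeta_q=a^\top f+O(\epsilon^m)$, so the $\zeta_q$ have a common sign. Take it to be positive. Then

$$\|z_q-u\|^2\le2(1-\zeta_q)\le2(1-\zeta_q^2)\le C\epsilon^m\Delta .$$

The triangle inequality gives $\Delta^2\le C\epsilon^m\Delta$, so $\Delta\le C\epsilon^m$. Substituting back yields $\Lambda-\lambda\le C\epsilon^{2m}$ and $\|z_q-u\|\le C\epsilon^m$ for $q\in D$. Each $w_j$ equals $\Pi_jz_q$ for some $q\in D$, which completes the proof. ∎

## 6 Examples

### 6.1 Networks of bounded degree

**Proposition 10.** *Suppose that every node holds $n$ samples, the maximum degree is $d$, and $J\ge d+2$. Then $\kappa\le ndJ/(J-1)$. Equality holds if the network is $d$-regular and $d$-vertex-connected.*

*Proof.* A dominating set $D$ has $k\ge2$ nodes. Splitting it into singletons gives

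$$\sigma(D)\le n\,\frac{k(d+1)-J}{k-1}=n\Big(d+1-\frac{J-d-1}{k-1}\Big)\le\frac{ndJ}{J-1}.$$

In a $d$-vertex-connected network, a nonempty set $B$ has at least

$$\min(d,\,J-|B|)\ge\frac{d\,(J-|B|)}{J-1}$$

neighbors outside $B$. Summing over a partition of $\mathcal V$ into $k$ blocks gives

$$\sum_l|A_{B_l}|-N\ge\frac{ndJ(k-1)}{J-1}.$$

Hence $\sigma(\mathcal V)\ge ndJ/(J-1)$. ∎

Equality holds for hypercubes and for rings in which each node is linked to its $d$ nearest nodes, with $d$ even. Take such a ring with $J=20$ and $n=100$, which are sizes used in the experiments of [1], and suppose the data have a density.

For $d=4$, we have $\kappa=8000/19$. The model is almost surely exact for $P\le421$ and almost surely inexact for $P\ge423$. For $423\le P\le500$, it fails even though the samples seen by each node span the whole feature space.

For the Gaussian kernel with $M=784$, Theorem 2 gives $\Lambda-\lambda=\Theta(\epsilon^2)$ when $d\in\{2,4,6\}$. It gives $\Lambda-\lambda=\Theta(\epsilon^4)$ when $d\in\{8,10,12\}$.

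### 6.2 The boundary dimension

**Proposition 11.** *Consider the path $1-2-3-4$ with $n$ samples per node. Then $\kappa=2n$. For every kernel satisfying Assumption 2 with $P=2n+1$, the model is exact on a nonempty open set of datasets and inexact on another.*

*Proof.* We have $\sigma(\{2,3\})=2n$. Every dominating set meets both $\{1,2\}$ and $\{3,4\}$, and splitting it accordingly gives $\sigma\le2n$. Thus $\kappa=2n$.

Suppose that the features of nodes 2 and 3 span a hyperplane, with unit normal $v$. The constraints give

$$z_2=y+sv,\qquad z_3=y+s'v,\qquad y\perp v,\qquad|s|,|s'|\le\sqrt{1-\|y\|^2}.$$

Any such pair extends to a feasible point by taking $z_1=z_2$ and $z_4=z_3$. The objective is convex in $(s,s')$, so its maximum is attained with $s'=\pm s$. Therefore

$$\Lambda=\max\{\lambda,\ \lambda_{\max}(\tilde K)\},$$

where $\tilde K$ is the Gram matrix after the features of node 4 are reflected in the hyperplane. The symmetric matrices $K$ and $\tilde K$ differ only in the entries

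$$\tilde K_{ii'}=K_{ii'}-2v(x_i)v(x_{i'}),\qquad i\in I_1,\ i'\in I_4,$$

and their transposes.

Take $x_i=\gamma(\rho t_i)$ as in Lemma 7, with $\rho$ small. The features of nodes 2 and 3 then span a hyperplane. All features are close to one another, so every $v(x_i)$ is small and $\tilde K$ has positive entries. For $i\in I_1\cup I_4$, the signs of $v(x_i)$ are, up to a common sign, those of $\prod_{i'\in I_2\cup I_3}(t_i-t_{i'})$.

Place the parameters of nodes 1 and 4 above all those of nodes 2 and 3. The changed entries then decrease. By strict monotonicity of the Perron root, $\lambda_{\max}(\tilde K)<\lambda$, so the model is exact.

Now place the parameters of node 4 between the two largest parameters of nodes 2 and 3, leaving node 1 as before. The changed entries increase, so $\Lambda>\lambda$. Both strict inequalities persist under small perturbations of the data. ∎

## 7 Conclusion

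This paper identified the feature dimension $\kappa$ up to which projection consensus recovers kernel PCA, and proved almost-sure failure beyond $\kappa+1$. On well-connected regular networks, $\kappa$ is close to the number of samples that a node receives from its neighbors. For the Gaussian kernel, the same number controls the order of the error at large bandwidth.

The results concern the optimization model (2), with the kernel used as given. They do not describe the ADMM iterates of [1], which involve a further approximation, or the effect of centering kernel blocks. Two questions remain open: the probability of exactness at $P=\lfloor\kappa\rfloor+1$ on a general network, and the dependence of the constants in Theorem 2 on the data.
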